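# The Price of Constraints in Approachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite repeated game with vector payoffs, Player 1 has to approach a closed set $A$ while keeping the average payoff in an open convex set $D$ whose closure contains $A$. When he has a safe action, every approachable target can be approached in this way at rate $t^{-1/2}$. We determine how much of a faster unconstrained rate survives the constraint, where rates refer to the expected distance. A convex target that is approachable at rate $t^{-\alpha}$, with $\frac12<\alpha\le1$, can be approached within $D$ at rate $t^{-2\alpha/(2\alpha+1)}$, and no faster rate is valid for all such targets. For nonconvex targets, a single strict linear constraint can reduce the rate from $1/t$ to $t^{-1/2}$.

## 1 Introduction

Blackwell (1956) showed how a player in a repeated game with vector payoffs can drive the average payoff to a target set against any opponent. His geometric condition, shown by Hou (1971) and Spinat (2002) to be necessary for some subset of the target, yields an expected distance of order $t^{-1/2}$ after $t$ stages. Many targets can be approached more quickly. Mannor and Perchet (2013) studied *fast* approachability, in which the expected distance is of order $1/t$.

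Fournier, Kuperwasser, Munk, Solan, and Weinbaum (2021) added the requirement that the average payoff belong to a set $D$ at every stage. For an open and convex $D$ they proved that a set $A$ can be approached under this requirement exactly when $\overline A\cap\overline D$ is approachable and the player has a safe action, that is, an action all of whose payoffs lie in $D$. They also obtained the rate $t^{-1/2}$. In the arXiv version of their paper they conclude, with reference to both Blackwell and Mannor and Perchet, that constraints do not slow convergence.

This conclusion is correct for the worst-case rate. We ask whether it holds target by target: if $A\subseteq\overline D$ can be approached quickly, can it be approached quickly within $D$? The answer is negative, and we find the exact worst-case loss. For $D$ open and convex, and in the presence of a safe action, it is as follows.

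| Closed target $A\subseteq\overline D$ | Rate without constraints | Best rate that can always be guaranteed within $D$ |
|---|---|---|
| convex | $1/t$ | $t^{-2/3}$ |
| convex | $t^{-\alpha}$, $\frac12<\alpha\le 1$ | $t^{-2\alpha/(2\alpha+1)}$ |
| arbitrary | $1/t$ | $t^{-1/2}$ |

Thus the bound of Fournier et al. cannot be improved even for fast approachable targets. It can be improved for convex targets that are approachable with an exponent above $\frac12$, but in general not to the unconstrained rate. In the convex case the lower bound holds along a sequence of stages, for sets that depend on the rate to be excluded. In the nonconvex case one example works at all stages.

The loss comes from rare excursions. A strategy may be close to the target in expectation at each fixed stage and yet stray from it occasionally. To remain in $D$, the player may have to pay for the largest excursion with plays of the safe action, and these cannot always be undone.

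We know of no earlier example in which an open convex constraint with a safe action lowers the rate of approaching a subset of its closure. Constraints that have to hold only asymptotically were studied by Mannor, Tsitsiklis, and Yu (2009) and by AmaniHamedani and Walton (2026). Dann et al. (2024) showed that the rate of a particular target can be lost in another way, through a reduction to regret minimization.

Section 2 presents the model and treats convex targets. Section 3 contains the nonconvex example, and can be read right after Definition 2. Section 4 lists two open problems.

## 2 The Model and the Main Results

A game consists of finite action sets $I$ and $J$ and a payoff function $U:I\times J\to\mathbb R^n$. At stage $t$ the players simultaneously choose $i_t\in I$ and $j_t\in J$, and both observe the choices. Behavior strategies of Players 1 and 2 are denoted by $\sigma$ and $\tau$. We write
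$$S_t:=\sum_{k=1}^tU(i_k,j_k),\qquad g_t:=S_t/t.$$
The convex hull of the payoffs is $F$, and $d$ is the Euclidean distance.

**Definition 1.** A strategy $\sigma$ *approaches $A$ at rate $\rho(t)$* if there is $c>0$ such that $E_{\sigma,\tau}[d(g_t,A)]\le c\rho(t)$ for every $\tau$ and every $t\ge1$. It *remains in $D$* if $P_{\sigma,\tau}[g_t\in D\ \ \forall t\ge1]=1$ for every $\tau$.

A polynomial rate implies approachability in Blackwell's sense. To see this, apply Markov's inequality at the stages $k^p$, for a large fixed $p$, and use $\|g_{t+1}-g_t\|=O(1/t)$.

**Definition 2.** The pair $(A,D)$ is *admissible* if $D$ is open and convex, $A$ is a nonempty closed subset of $\overline D$, and there is a *safe action* $i_0\in I$, meaning that $U(i_0,j)\in D$ for every $j\in J$.

The inclusion $A\subseteq\overline D$ rules out the trivial slowdown that occurs when the constraint cuts off a useful part of the target.

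**Theorem 3.** *Let $(A,D)$ be admissible, let $A$ be convex, and let $\frac12<\alpha\le1$. If some strategy approaches $A$ at rate $t^{-\alpha}$, then some strategy remains in $D$ and approaches $A$ at rate $t^{-2\alpha/(2\alpha+1)}$.*

**Theorem 4.** *There is a game with $|I|=8$, $|J|=4$, and $n=7$ with the following property. For every $\alpha\in(\frac12,1]$ and every positive sequence $\varepsilon_t\to0$ there is an admissible pair $(A,D)$, with $A$ convex, such that:*

*(a) Some strategy approaches $A$ at rate $t^{-\alpha}$.*

*(b) For infinitely many $t$, Player 2 has a stationary strategy $\tau$ such that every $\sigma$ that remains in $D$ satisfies*
$$P_{\sigma,\tau}\Big[d(g_t,A)\ge\varepsilon_t\,t^{-2\alpha/(2\alpha+1)}\Big]\ge\tfrac14 .$$

Since $\varepsilon_t$ may vanish arbitrarily slowly, the rate in Theorem 3 cannot be replaced by any rate of smaller order. Taking $\varepsilon_t=1/\log(t+1)$ gives a single pair whose optimal constrained exponent is exactly $2\alpha/(2\alpha+1)$.

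The proofs have four components.

1. Lemma 5 bounds the cost of the constraint by the largest excursion from $A$.
2. Lemma 6 is a maximal inequality for convex targets. Together with Lemma 5 it gives Theorem 3.
3. Lemma 7 shows that, in the game of Theorem 4, Player 2 can force large excursions.
4. Lemma 8 shows that Player 1 can make these excursions rare.

### 2.1 From excursions to constraints

In this subsection and the next we scale the payoffs so that $\|U(i,j)\|\le1$. A closed approachable set $A$ meets $F$, so the points of $A$ that are nearest to points of $F$ have norm at most $3$. We may therefore assume that $A$ lies in the closed ball of radius $3$.

The next lemma is a pathwise version of the construction of Fournier et al. It does not require $A$ to be convex.

**Lemma 5.** *Let $(A,D)$ be admissible. Choose $\delta\in(0,1]$ such that $D$ contains every point within distance $\delta$ of $\operatorname{conv}\{U(i_0,j):j\in J\}$. Suppose that $\widehat\sigma$ satisfies*
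$$E_{\widehat\sigma,\tau}\Big[\max_{m\le t}m\,d(g_m,A)\Big]\le M(t)\qquad\forall\tau,\ \forall t .$$
*Then there is a strategy $\sigma^*$ that remains in $D$ and satisfies $E_{\sigma^*,\tau}[d(g_t,A)]\le5(M(t)+4)/(\delta t)$ for all $\tau$ and $t$.*

*Proof.* At each stage $\sigma^*$ either plays $i_0$ or follows $\widehat\sigma$, which is shown only the stages at which it was followed. Let $f$ and $m$ be the numbers of past stages of the two kinds. Let $\widehat S_m$ be the total payoff in the stages of the second kind, and put $\Delta_m:=d(\widehat S_m,mA)$. The strategy follows $\widehat\sigma$ if $\delta f\ge\Delta_m+4$, and plays $i_0$ otherwise.

Since $\Delta_{m+1}\le\Delta_m+4$, after every stage $t\ge 1$ we have $f\ge1$ and
$$\Delta_m\le\delta f\le\max_{k\le m}\Delta_k+5 .$$
Write $\widehat S_m=my+w$ with $y\in A$ and $\|w\|=\Delta_m$, and let $x$ be the average payoff in the safe stages. Then
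$$g_t=\tfrac mt\,y+\tfrac ft\big(x+\tfrac wf\big).$$
Here $y\in\overline D$ and $x+w/f\in D$. As $D$ is open and convex and $f>0$, we get $g_t\in D$. Moreover,
$$t\,d(g_t,A)\le\Delta_m+4f\le\tfrac5\delta\Big(\max_{k\le m}\Delta_k+4\Big).$$
The stages at which $\widehat\sigma$ is followed form an initial part of a play of $\widehat\sigma$ against some strategy of Player 2, who simulates the other stages privately. Since $m\le t$, taking expectations completes the proof. ∎

Under Blackwell's strategy for a $B$-set $B\subseteq A$, the quantity $(t\,d(g_t,B))^2$ grows in conditional expectation by at most a constant per stage. The maximal inequality for nonnegative supermartingales gives $M(t)=O(\sqrt t)$. Lemma 5 thus recovers the rate $t^{-1/2}$ of Fournier et al., in the sense of Definition 1, for every admissible pair with $A$ approachable.

### 2.2 A maximal inequality for convex targets

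Let $A$ be convex. As in Abernethy, Bartlett, and Hazan (2011), we pass to the closed convex cone $K:=\{s(1,x):s\ge0,\ x\in A\}\subseteq\mathbb R^{n+1}$. Put
$$u(i,j):=\tfrac12(1,U(i,j)),\qquad Z_t:=\sum_{k\le t}u(i_k,j_k),\qquad\varphi(z):=d(z,K).$$
Then $\|u(i,j)\|\le1$, and $\varphi$ is subadditive, positively homogeneous, and 1-Lipschitz. For $x\in A$ we have $\|S_t-tx\|\le\|S_t-sx\|+3|s-t|$, and hence
$$\varphi(Z_t)\le t\,d(g_t,A)\le8\varphi(Z_t).\tag{1}$$
Let $\pi(w)$ be $w$ minus its projection on $K$. It has norm $\varphi(w)$ and lies in the polar cone of $K$. Therefore, for all $w$ and $z$,
$$\langle\pi(w),z\rangle\le\varphi(w)\varphi(z),\qquad\varphi(w+z)^2\le\varphi(w)^2+2\langle\pi(w),z\rangle+\|z\|^2.\tag{2}$$

**Lemma 6.** *Let $R\ge2$ be an integer, $N:=n+3$, $0<r\le R/(16N)$, and $T\le R^3/(24r)$. Suppose that $E_{\widehat\sigma,\tau}[\varphi(Z_t)]\le r$ for every $\tau$ and every $t\le R^2$. Then there is a strategy $\sigma$ such that*
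$$E_{\sigma,\tau}\Big[\max_{t\le T}\varphi(Z_t)\Big]\le2(N+2)R\qquad\forall\tau .$$

We represent the current position as a weighted sum of histories that are close to $K$, plus a remainder. The remainder is controlled by Blackwell's squared distance. The convexification through Carathéodory's theorem is in the spirit of the treatment of convex envelopes of supersolutions by Alvarez, Lasry, and Lions (1997).

*Proof.* **Step 1: A value function on histories.**

Put $L:=R^2$. We consider histories $h$ of length $|h|\le L$, write $Z(h)$ for the sum of $u$ along $h$, and abbreviate $\varphi(h):=\varphi(Z(h))$. Define $W(h):=L\varphi(h)$ if $|h|=L$, and otherwise
$$W(h):=\varphi(h)+\max_j\sum_i\widehat\sigma(i\mid h)\,W(h,i,j).$$
By backward induction,
$$W(\emptyset)=\max_\tau E_{\widehat\sigma,\tau}\Big[\sum_{t<L}\varphi(Z_t)+L\varphi(Z_L)\Big]\le2rL .$$
The function $V(h):=W(h)+3r|h|$ is nonnegative. For $|h|<L$ and every $j$ it satisfies
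$$\sum_i\widehat\sigma(i\mid h)\,V(h,i,j)\le V(h)+3r-\varphi(h).\tag{3}$$

**Step 2: Tilting the value function.**

Let $\lambda=R\pi(w)$, where $\varphi(w)\le R$, and put $V_\lambda(h):=V(h)-\langle\lambda,Z(h)\rangle$. By (2), $\langle\lambda,Z(h)\rangle\le L\varphi(h)$. Hence $|h|=L$ implies $V_\lambda(h)\ge3rL>V_\lambda(\emptyset)$. It follows that a minimizer of $V_\lambda$ over any set that contains $\emptyset$ has length less than $L$.

Let $h^*$ be a *global* minimizer, that is, a minimizer over all histories of length at most $L$. Then $\langle\lambda,u(i,j)\rangle\le V(h^*,i,j)-V(h^*)$ for all $i$ and $j$. By (3),
$$\sum_i\widehat\sigma(i\mid h^*)\,\langle\lambda,u(i,j)\rangle\le3r-\varphi(h^*)\qquad\forall j.\tag{4}$$

**Step 3: The potential.**

Let $H_R$ be the set of histories with $|h|\le L$ and $\varphi(h)\le R$. Define
$$\Phi(z):=\min_m\Big\{\sum_{h\in H_R}m(h)V(h)+\frac R2\,\varphi\Big(z-\sum_{h\in H_R}m(h)Z(h)\Big)^2\Big\},$$
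where $m$ ranges over nonnegative weights on $H_R$ with total mass $N$. Clearly $\Phi\ge0$. Putting all the mass on $\emptyset$ gives $\Phi(0)\le2NrR^2\le R^3/8$.

Fix $z$ with $\Phi(z)\le R^3/2$. Apply Carathéodory's theorem to the points $(Z(h),V(h))\in\mathbb R^{n+2}$. It yields a minimizer $m$ that is supported on at most $N$ histories, so that $m(h_0)\ge1$ for some $h_0$. Put $w:=z-\sum_hm(h)Z(h)$ and $\lambda:=R\pi(w)$. Since $V\ge0$ we have $\varphi(w)\le R$, and by subadditivity
$$\varphi(z)\le(N+1)R.\tag{5}$$
By (2), moving a small mass $\epsilon$ from $h_0$ to $h\in H_R$ increases the objective by at most $\epsilon(V_\lambda(h)-V_\lambda(h_0))+O(\epsilon^2)$. Therefore $h_0$ minimizes $V_\lambda$ over $H_R$. By Step 2, $|h_0|<L$.

**Step 4: At such a point $z$, some mixed action $p$ satisfies**
$$\sum_ip(i)\,\Phi(z+u(i,j))\le\Phi(z)+3r\qquad\forall j.\tag{6}$$

Suppose first that $\varphi(h_0)\le R-1$, so that all the histories $(h_0,i,j)$ lie in $H_R$. Take $p:=\widehat\sigma(h_0)$. To bound $\Phi(z+u(i,j))$, move one unit of mass from $h_0$ to $(h_0,i,j)$. The remainder $w$ does not change, and (6) follows from (3).

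Suppose now that $\varphi(h_0)>R-1$. Then $V_\lambda$ has a global minimizer $h^*$ with $\varphi(h^*)>R-1$. Indeed, if some global minimizer lies in $H_R$, then $h_0$ is one as well. Otherwise every global minimizer has $\varphi(h^*)>R$. Take $p:=\widehat\sigma(h^*)$ and keep the weights $m$. By (2) and (4), the expected increase in the objective is at most
$$3r-(R-1)+\tfrac R2\le3r .$$

**Step 5: The strategy.**

A *run* starts with $z=0$. At each stage it plays the mixed action of Step 4 and adds the realized value of $u$ to $z$. It ends as soon as $\Phi(z)>R^3/2$. The strategy $\sigma$ starts a new run whenever a run ends.

By (6), optional stopping, and Markov's inequality, the conditional probability that a run ends within $T$ stages is at most
$$\frac{2NrR^2+3rT}{R^3/2}\le\frac14+\frac14 .$$
Hence the expected number of runs that start in the first $T$ stages is at most $2$. By (5), $\varphi(z)\le(N+1)R+1$ throughout each run, including at its end. The lemma follows from the subadditivity of $\varphi$. ∎

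*Proof of Theorem 3.* By (1), there are $\widehat\sigma$ and $c>0$ with $E_{\widehat\sigma,\tau}[\varphi(Z_t)]\le ct^{1-\alpha}$ for all $\tau$ and $t$. Choose $c_1\ge2$ such that $c_1^{2\alpha-1}\ge16Nc$ and $c_1^{2\alpha+1}\ge24c$. For every $k\ge0$, the hypotheses of Lemma 6 hold with
$$T=2^k,\qquad R=\big\lceil c_12^{k/(2\alpha+1)}\big\rceil,\qquad r=cR^{2-2\alpha}.$$
Play the resulting strategies one after another, the $k$th for $2^k$ stages. Subadditivity and summation of a geometric series give
$$E\Big[\max_{m\le t}\varphi(Z_m)\Big]=O\big(t^{1/(2\alpha+1)}\big),$$
uniformly in $\tau$. Now apply (1) and Lemma 5. ∎

### 2.3 The game of Theorem 4

The idea is easiest to see in one dimension. A quantity drifts upward by a tiny amount $\nu$ per stage. The only remedy is a gamble with variance $1$ and mean $-\mu$. An attempt to remove one unit reaches height of order $1/\mu$ with probability of order $\mu$. Such a height is therefore attained within about $1/(\mu\nu)$ stages, although the expected height stays of order $\nu/\mu^2$. With $\nu=\mu^{2\alpha}$ this gives the exponent of Theorem 4. The main task is to fit infinitely many scales $\mu_k\to0$ into one finite game.

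Player 1 chooses a sign $\xi\in\{-1,1\}$ and one of four operations. Player 2 chooses a sign $\zeta\in\{-1,1\}$ and a bit $\chi\in\{0,1\}$. Payoffs are written as $(x,w,z)\in\mathbb R^5\times\mathbb R\times\mathbb R$, and are given by the following table. The last column is explained below.

| Operation | $x$ | $w$ | $z$ | $\ell_k(x)$ |
|---|---|---|---|---|
| idle | $(\chi,1,0,0,0)$ | 0 | 0 | $\nu_k(\chi-\theta_k/2)$ |
| gamble | $(0,0,1,0,\xi\zeta)$ | 0 | 0 | $\xi\zeta-\mu_k$ |
| bet | $(0,0,0,1,-\chi)$ | 0 | 0 | $\theta_k-\chi$ |
| insure | $(\chi,1,0,0,0)$ | 0 | 1 | $\nu_k(\chi-\theta_k/2)$ |

Fix $\alpha$ and $(\varepsilon_t)$. Put $\theta_k:=4^{-k}$, $\mu_0:=1/100$, and $t_1:=0$. Throughout, $\nu_k:=\mu_k^{2\alpha}$, so that $\mu_k^2\le\nu_k\le\mu_k$. For $k=1,2,\dots$ choose parameters in the following order.

1. Set $\eta_k:=\theta_k\nu_{k-1}/72$ and $m_k:=\lceil4/\eta_k\rceil$.
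2. If $k\ge2$, choose an integer $t_k>t_{k-1}$ such that
$$\frac k{\eta_k}\exp\big(-\eta_k\nu_{k-1}(t_k-t_{k-1})\big)\le2^{-k}.\tag{7}$$
3. Set $\omega_k:=2^{-k}/(2t_k+k/\eta_k+49m_k)$.
4. Choose $\mu_k\in(0,\mu_{k-1}]$ so small that, with $T_k:=\lceil3/(\theta_k\mu_k\nu_k)\rceil$,
$$8m_k\nu_k\le\mu_k\qquad\text{and}\qquad\varepsilon_{T_k}\le\omega_k\theta_k/32.\tag{8}$$

The last choice is possible because $2\alpha>1$ and $\varepsilon_t\to0$. Define
$$\ell_k(x):=\nu_kx_1-\tfrac12\nu_k\theta_kx_2-\mu_kx_3+\theta_kx_4+x_5,\qquad\psi(x):=\max\Big\{0,\ \sup_{k\ge1}\omega_k\ell_k(x)\Big\}.$$
The stage values of $\ell_k$ appear in the last column of the table, and have absolute value at most $2$. The function $\psi$ is finite, convex, and positively homogeneous. Let
$$A:=\{(x,w,z):\psi(x)\le w,\ z=0\},\qquad D:=\{(x,w,z):\psi(x)<w+z\}.$$
Both sets are convex cones, $A$ is closed, $D$ is open, and $A\subseteq\overline D$. Insuring is safe, so $(A,D)$ is admissible.

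Write $S_t=(X_t,0,z_t)$. We have
$$z_t\le t\,d(g_t,A)\le z_t+\psi(X_t),\tag{9}$$
where the second inequality holds because $(X_t,\psi(X_t),0)\in A$.

### 2.4 Player 2 can force large excursions

Let $\tau_k$ be the stationary strategy under which $\zeta$ is uniform and, independently, $\chi=1$ with probability $\theta_k$.

**Lemma 7.** *For every strategy $\sigma$ and every $k\ge 1$,*
$$P_{\sigma,\tau_k}\Big[\max_{t\le T_k}\ell_k(X_t)>\frac1{8\mu_k}\Big]\ge\frac14 .$$

*Proof.* We drop the index $k$ and put $\gamma:=\theta\mu\nu$. For every action of Player 1, the stage payoff satisfies $E[\exp(4\mu\,\ell(x))]\ge1+\gamma$. Indeed:

- For idling and insuring, Jensen's inequality gives the lower bound $1+2\theta\mu\nu$.
- For gambling, the expectation is $\cosh(4\mu)\exp(-4\mu^2)\ge(1+8\mu^2)(1-4\mu^2)\ge1+\mu^2$.
- For betting, $\ell(x)$ has mean $0$ and variance at least $\frac34\theta$. The inequality $e^y\ge1+y+y^2/3$, valid for $|y|\le1$, gives the lower bound $1+4\theta\mu^2$.

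Hence $(1+\gamma)^{-t}\exp(4\mu\,\ell(X_t))$ is a submartingale. Stop it when $\ell(X_t)$ first exceeds $1/(8\mu)$, or else at stage $T$. Let $P$ be the probability in the statement. Since $(1+\gamma)^T\ge1+\gamma T\ge4$, we get
$$1\le P\,e^{1/2+8\mu}+\tfrac14e^{1/2}.$$
As $\mu\le1/100$, this implies $P\ge\frac14$. ∎

*Proof of Theorem 4(b).* If $\sigma$ remains in $D$, then almost surely $\psi(X_t)<z_t$ for every $t\ge1$. The sequence $z_t$ is nondecreasing. By (9) and Lemma 7, with probability at least $\frac14$ under $(\sigma,\tau_k)$,
$$T_k\,d(g_{T_k},A)\ge z_{T_k}\ge\frac{\omega_k}{8\mu_k}.$$
Since $T_k\le4/(\theta_k\mu_k^{2\alpha+1})$, we have $1/\mu_k\ge\frac14\theta_kT_k^{1/(2\alpha+1)}$. By (8), the right-hand side above is at least $\varepsilon_{T_k}T_k^{1/(2\alpha+1)}$. Finally, $T_k\to\infty$. ∎

### 2.5 Player 1 can make the excursions rare

From now on Player 1 never insures, and he chooses $\xi$ uniformly and independently of everything else. Thus $\xi\zeta$ is a fair sign, whatever Player 2 does.

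The next lemma controls the first $k$ functionals simultaneously. It is essential that its constants $\eta_k$ and $m_k$ do not depend on $\mu_k$.

**Lemma 8.** *For every $k\ge1$ there are a strategy $\sigma_k$ and nonnegative random variables $G$ and $(Q_t)_{t\ge1}$ with the following properties. For every $\tau$, every $y\ge0$, and every $t\ge1$,*
$$P_{\sigma_k,\tau}[G>y]\le ke^{-\eta_ky},\qquad E_{\sigma_k,\tau}[Q_t]\le49m_kt^{1-\alpha},$$
*and almost surely*
$$\ell_l(X_t)\le G-\nu_kt\quad(1\le l<k),\qquad\ell_k(X_t)\le G+Q_t-\nu_kt .$$

*Proof.* We write $\eta,m,\mu,\nu$ for $\eta_k,m_k,\mu_k,\nu_k$.

**Step 1: A basic rule.**

Define $k$ scalar stage payoffs. For $l<k$ let $M_l:=\ell_l(x)+\eta$. Let $M_k$ equal $0$, $\xi\zeta$, or $\theta_k-\chi$, according as Player 1 idles, gambles, or bets. Then $|M_l|\le3$ for all $l\le k$, and $\ell_k(x)\le M_k+\nu$.

We claim that against every mixed action of Player 2, Player 1 has a mixed action with
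$$E[\exp(\eta M_l)]\le1\qquad\forall l\le k.\tag{10}$$
Let $q$ be the probability that $\chi=1$.

- If $q\le\frac32\theta_k$, he idles. Then $M_k=0$. For $l<k$ we have $\theta_l/2\ge2\theta_k$, so $E[\ell_l(x)]\le-\nu_{k-1}\theta_k/2\le-18\eta$.
- If $q>\frac32\theta_k$, he bets with probability $\mu_{k-1}/2$ and gambles otherwise. Then $E[M_k]\le-\mu_{k-1}\theta_k/4\le-18\eta$. For $l<k$ we have $E[\ell_l(x)]\le-\mu_l/2+\mu_{k-1}/8\le-\mu_{k-1}/4\le-18\eta$.

In both cases each $M_l$ either vanishes identically or has mean at most $-17\eta$. The inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, gives (10).

We now use the standard exponential potential (see Cesa-Bianchi and Lugosi, 2006). Let $C_l$ be the sum of $M_l$ over the past stages at which the basic rule was used. By (10) and the minimax theorem, Player 1 has a mixed action under which $\sum_{l\le k}\exp(\eta C_l)$ does not increase in expectation, for every action of Player 2. The *basic rule* is to play this mixed action.

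However this rule is interleaved with other stages, the potential is a nonnegative supermartingale with initial value $k$. Let $G$ be the supremum of $\max_lC_l$ over all times, including time $0$. Ville's maximal inequality gives $P[G>y]\le ke^{-\eta y}$.

**Step 2: Corrective gambles.**

Divide the stages into blocks of length $m$. Put $a:=2m\nu$, so that $\mu^2\le a\le\mu/4$ by (8). Define $Y_0:=0$ and
$$Y_{b+1}:=Y_b+a+\mathbf 1_{\{Y_b\ge2\}}(\xi\zeta-\mu),$$
where $\xi\zeta$ is the sign at the last stage of block $b+1$. Note that $Y_b\ge0$.

The strategy $\sigma_k$ makes a *corrective gamble* at the last stage of block $b+1$ if $Y_b\ge2$. At all other stages it uses the basic rule.

Among the first $t$ stages, at most $t/m\le\eta t/4$ are corrective and at least $t/2$ are basic. Also $\nu\le\eta/4$ by (8). Hence, for $l<k$,
$$\ell_l(X_t)\le G-\tfrac12\eta t+\tfrac14\eta t\le G-\nu t .$$
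Put $b:=\lfloor t/m\rfloor$ and $Q_t:=Y_b+1$. The corrective gambles contribute $Y_b-ab\le Q_t-2\nu t$ to $\ell_k(X_t)$. The basic stages contribute at most $G+\nu t$. This proves the bound on $\ell_k(X_t)$.

**Step 3: The expectation of $Q_t$.**

Let $f(y):=(e^{\mu y}-1)/\mu$, so that $f(y)\ge y$. If $Y_b\ge2$, then $\exp(\mu Y_b)$ is multiplied in conditional expectation by
$$e^{\mu a-\mu^2}\cosh\mu\le e^{-\mu^2/4}\le1-\mu^2/8 .$$
If $Y_b<2$, then $f(Y_b)\le3$ and $f(Y_{b+1})\le f(Y_b)+2a$. In both cases,
$$E[f(Y_{b+1})\mid Y_b]\le(1-\mu^2/8)f(Y_b)+3a .$$
Consequently, for $b=\lfloor t/m\rfloor$,
$$E[Y_b]\le3a\min\{b,8\mu^{-2}\}\le48m\nu\min\{t,\mu^{-2}\}\le48m\,t^{1-\alpha}.$$
The last inequality uses $\min\{t,\mu^{-2}\}\le t^{1-\alpha}\mu^{-2\alpha}$. ∎

*Proof of Theorem 4(a).* Phase $k$ consists of the stages $t_k+1,\dots,t_{k+1}$. In it Player 1 plays $\sigma_k$, started afresh. Lemma 8 applies conditionally on the history at the start of each phase. Denote its random variables by $G^k$ and $Q^k$.

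Fix a stage $t$ in phase $k$. For $l>k$ we have $\ell_l(X_t)\le2t\le2t_l$. For $l\le k$, the stages before phase $l$ contribute at most $2t_l$ to $\ell_l(X_t)$. Summing the bounds of Lemma 8 over the phases $l,\dots,k$ gives
$$\ell_l(X_t)\le2t_l+G^l+Q^l_s+\sum_{p=l+1}^k\Big(G^p-\nu_{p-1}(t_p-t_{p-1})\Big),$$
where $s:=\min\{t,t_{l+1}\}-t_l\le t$.

By (7) and the tail bound on $G^p$, the positive part of the $p$th summand has expectation at most $2^{-p}$. Moreover, $E[G^l]\le l/\eta_l$. Therefore, for every $l\ge1$,
$$E[\ell_l(X_t)^+]\le(2t_l+l/\eta_l+49m_l)\,t^{1-\alpha}+1 .$$
By the choice of the weights,
$$E[\psi(X_t)]\le\sum_{l\ge1}\omega_l\,E[\ell_l(X_t)^+]\le2t^{1-\alpha}.$$
Since $z_t=0$, inequality (9) gives $E[d(g_t,A)]\le2t^{-\alpha}$ for every $\tau$. ∎

## 3 The Case that $A$ is not Convex

The proof of Lemma 6 adds up several histories, and it needs convexity to conclude that their sum is close to the target. Without convexity the entire advantage over Blackwell's rate can be lost.

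**Theorem 9.** *There are a game with payoffs in $\mathbb R^4$ and an admissible pair $(A,D)$, in which $D$ is an open half-space and $A$ is a union of two polyhedral cones, such that:*

*(a) Some strategy approaches $A$ at rate $1/t$.*

*(b) Player 2 has a strategy $\tau$ under which the first coordinate $y_t$ of $S_t$ is a simple symmetric random walk, and such that every $\sigma$ that remains in $D$ satisfies, almost surely,*
$$d(g_t,A)\ge\frac{|y_t|}{4t}\qquad\forall t\ge1 .$$
*In particular, $E_{\sigma,\tau}[d(g_t,A)]\ge1/(7\sqrt t)$ for every $t\ge 1$.*

Player 1 runs a warehouse of capacity $v$ that holds $a$ red items and $b$ blue items. Player 2 decides which color is on offer. Player 1 wants the warehouse to be full with items of a single color, and its capacity to cover a random demand $|y|$. If he may exceed the capacity for a short while, the pigeonhole principle lets him collect enough items of one color. If he may not, Player 2 keeps the two colors balanced.

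Formally, Player 1 chooses a sign $\xi$ and one of five operations. Player 2 chooses a sign $\zeta$ and a color. The payoff is $(y,v,a,b)$, where $y=\xi\zeta$ and $(v,a,b)$ is given by the following table.

| Operation | red | blue |
|---|---|---|
| wait | $(0,0,0)$ | $(0,0,0)$ |
| build | $(1,0,0)$ | $(1,0,0)$ |
| store | $(0,1,0)$ | $(0,0,1)$ |
| discard red | $(0,-1,0)$ | $(0,-1,0)$ |
| discard blue | $(0,0,-1)$ | $(0,0,-1)$ |

Let
$$A:=\big\{(y,v,a,b):|y|\le v,\ (a,b)\in\{(v,0),(0,v)\}\big\},\qquad D:=\{(y,v,a,b):a+b<v\}.$$
The set $A$ lies on the boundary of $D$, and building is safe, so the pair is admissible. Write $S_t=(y_t,v_t,a_t,b_t)$. Since $A$ is a cone, $t\,d(g_t,A)=d(S_t,A)$.

*Proof of Theorem 9.* **Step 1: An unconstrained strategy.**

Player 1 chooses his signs uniformly and independently, so $y_t$ is a simple symmetric random walk for every $\tau$. For $k\ge0$ let $\vartheta_k$ be the first stage with $|y_t|=2^k$.

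Round $k$ begins right after stage $\vartheta_k$, or right after round $k-1$ ends if this is later. In round $k$ Player 1 does the following:

- He builds until $v_t=2^{k+1}$.
- He stores until he holds $2^{k+1}$ items of one color.
- He discards all items of the other color.

Outside the rounds he waits. Round $k$ lasts at most $8\cdot2^k$ stages. By induction it ends by stage $\vartheta_k+16\cdot2^k$.

Suppose that $\vartheta_k\le t<\vartheta_{k+1}$. All the coordinates of $S_t$ have absolute value at most $2^{k+1}$, so $d(S_t,A)\le\|S_t\|\le4\cdot2^k$. If round $k$ has ended, then $S_t\in A$. Hence
$$E[d(S_t,A)]\le\sum_{k:\,2^k\le t}4\cdot2^k\,P\big[t-16\cdot2^k<\vartheta_k\le t\big].\tag{11}$$

**Step 2: The sum in (11) is bounded.**

Write $m=2^k$. We use two standard facts on the simple random walk. The first is the first-passage formula: the walk first hits $m$ at stage $s$ with probability $\frac ms P[y_s=m]$ (Feller, 1968, Section III.7). The second is
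$$P[y_s=m]=O\big(s^{-1/2}e^{-m^2/(8s)}\big).$$
It follows by splitting the walk into two halves, one of which must gain at least $m/2$. Apply Hoeffding's inequality to that half, and the bound $O(s^{-1/2})$ on point probabilities to the other.

If $m\le t/32$, the window in (11) consists of $16m$ stages, all between $t/2$ and $t$. The corresponding term of (11) is therefore
$$O\Big((m/\sqrt t)^3\,e^{-m^2/(8t)}\Big).$$
The sum of these expressions over all powers of two $m$ is bounded uniformly in $t$.

At most five terms have $t/32<m\le t$. By the maximal form of Hoeffding's inequality, each of them is at most $8t\,e^{-t/2048}$. This proves (a).

**Step 3: A strategy of Player 2.**

Player 2 chooses his signs uniformly and independently. At stage $t$ he offers red if $a_{t-1}\le b_{t-1}$, and blue otherwise. We claim that, as long as the average payoff has stayed in $D$,
$$\max\{a_t,b_t\}\le v_t/2 .$$
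This holds at $t=0$, and $v_t$ is nondecreasing. The maximum increases at stage $t$ only if $a_{t-1}=b_{t-1}$ and Player 1 stores. In that case $a_t=b_t+1$, so the constraint reads $2a_t-1<v_t$. These numbers are integers, hence $2a_t\le v_t$, and the claim follows.

**Step 4: The distance to $A$.**

Let $(y',v',a',b')\in A$ be nearest to $S_t$, and let $\Delta$ be its distance from $S_t$. By Step 3,
$$v'=\max\{a',b'\}\le\tfrac12v_t+\Delta\le\tfrac12(v'+\Delta)+\Delta ,$$
so $v'\le3\Delta$. It follows that $|y_t|\le|y'|+\Delta\le v'+\Delta\le4\Delta$, which is the first assertion of (b).

Finally, $E[y_t^2]=t$ and $E[y_t^4]\le3t^2$. Hölder's inequality gives $E|y_t|\ge\sqrt{t/3}$, which yields the second assertion. ∎

Both lower bounds use the constraint only along the realized play. They therefore persist if Player 1 has to remain in $D$ only with probability $1-\epsilon$, a relaxation that Fournier et al. also consider. The probability $\frac14$ in Theorem 4(b) becomes $\frac14-\epsilon$, and the pathwise bound in Theorem 9(b) holds with probability at least $1-\epsilon$.

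## 4 Open Problems

The convex target in Theorem 4 is defined by infinitely many inequalities, whereas the target in Theorem 9 is polyhedral but not convex. We do not know the worst-case price of a constraint when the target is a convex polytope. In particular, can a fast approachable polytope suffer a polynomial slowdown?

Theorem 4 excludes every improvement of the general bound in Theorem 3, but its pair $(A,D)$ depends on the sequence $(\varepsilon_t)$. Is there one admissible pair, with $A$ convex and approachable at rate $1/t$, for which the constrained distance is at least a constant times $t^{-2/3}$ in the worst case at every large stage?
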